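# The Limits of Per-Coordinate Adaptivity in Variance Reduced SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether fully adaptive variance reduction (VR) survives per-coordinate step sizes. META-STORM [1] reaches gradient norm $\widetilde O(T^{-1/3})$ for a range of values of its exponent $p$. Its analysis uses a scalar step size, whereas its best-generalizing variants update each coordinate separately. We show that the worst-case rate of per-coordinate META-STORM is $T^{-1/3+1/(12p)}$, and that this exponent is exact. For every admissible $p$ the method is slower than SGD. For $p<1/4$ its gradient norms can grow polynomially on a fixed two-dimensional problem with smooth samples and bounded noise. We then consider all STORM-type methods with nearly monotone parameters in which each step size depends only on its own coordinate. If such a method has rate $O(T^{-1/2})$ without noise, its worst-case rate with noise is $\Omega(T^{-1/4})$. Finally, sharing one scalar among the coordinates restores the $\widetilde O(T^{-1/3})$ rate and the adaptivity to noise.

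## 1 Introduction

We seek approximate stationary points of the possibly non-convex problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi[f(x,\xi)],$$

given stochastic gradients $\nabla f(x,\xi)$. When these are Lipschitz in mean square, VR lowers the gradient norm after $T$ steps from order $T^{-1/4}$ to the optimal order $T^{-1/3}$ [4, 5]. STORM [2] does this with recursive momentum. STORM+ [3] and META-STORM [1] do it without knowing any problem parameter, and their rate improves to $T^{-1/2}$ when there is no noise.

These guarantees concern scalar step sizes, while practical optimizers usually give each coordinate its own [6, 7]. The authors of [1] also add per-coordinate updates, together with moving averages, to compete with Adam, and they leave that version unanalyzed. For AdaGrad, passing from the scalar to the per-coordinate rule preserves the rate in $T$ up to logarithms [8, 9]. It is natural to expect that the theorems of [1] can be improved in the same way. We show that they cannot.

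**Our contributions:** We determine the exact worst-case exponent of per-coordinate META-STORM for every $p$ allowed in [1]. The lower bound uses an example in $\mathbb R^2$ that does not depend on the horizon. On it, the zero-mean error of the gradient estimator drives the function value to $+\infty$, which is possible because the function is unbounded. We next prove a lower bound for a general class of per-coordinate rules: within this class, adapting to the noise level forfeits the whole benefit of VR. We also give a repair that keeps the per-coordinate accumulators and shares the momentum parameter. Table 1 summarizes the results.

**Table 1.** Worst-case gradient norm with constant probability. The dimension and problem parameters are fixed, and logarithms are omitted.

| Method | Per-coordinate steps? | $\sigma=0$ | $\sigma>0$ |
|---|---|---|---|
| META-STORM [1] | no | $T^{-1/2}$ | $T^{-1/3}$ |
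| AdaGrad [8, 9] | yes | $T^{-1/2}$ | $T^{-1/4}$ |
| Per-coordinate META-STORM (Theorems 2.1, 2.2) | yes | $T^{-1/2}$ | $T^{-1/3+1/(12p)}$, exact exponent |
| Any decoupled method (Theorem 2.3) | yes | if $T^{-1/2}$ | then at best $T^{-1/4}$ |
| Shared momentum (Theorem 2.2) | yes | $T^{-1/2}$ | $T^{-1/3}$ |

### 1.1 Related work

**Adaptive variance reduction:** After [1], Ada-STORM [10] removed the logarithm and the boundedness assumptions, using a known horizon or restarts. The methods of [11] adapt to several oracle models by combining several runs. Both works use scalar step sizes. Super-Adam [12] and MARS [13] combine recursive momentum with diagonal preconditioners, but their guarantees rely on prescribed schedules. We are not aware of an earlier upper or lower bound for noise-adaptive, per-coordinate STORM. Our upper bound follows [1] in bounding the estimator and its error through each other, and in its handling of the correlation between the momentum and the current sample.

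**Lower bounds for specific methods:** Reddi et al. [15] make Adam fail by exploiting step sizes that increase. The recent work [16] separates AdaGrad from AdaGrad-Norm in two dimensions using heavy-tailed noise. In our example, the step sizes decrease, the noise is bounded, and AdaGrad converges at its usual rate.

The closest construction is that of Drori and Shamir [14] for SGD. We borrow two ideas from it: hiding features of the function between consecutive iterates, and letting noise raise the objective to pay for descent in another direction. They use a fresh coordinate at each step. We use a single coordinate and a ratchet potential, a device known in physics for rectifying zero-mean forces [17]. The randomly moving minimizer in Theorem 2.3 is in the spirit of lower bounds for non-stationary optimization [18].

### 1.2 Problem definition and assumptions

We write $\|\cdot\|$ for the Euclidean norm and number the assumptions as in [1]. They are required for all $x,y,\xi,\xi'$.

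**1. Finite infimum:** $F^*:=\inf F>-\infty$.

**2. Unbiasedness and finite variance:** $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**3. Averaged smoothness:** $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le\beta^2\|x-y\|^2$.

**4. Bounded gradients:** $\|\nabla f(x,\xi)\|\le\widehat G$.

**5. Bounded noise:** $\|\nabla f(x,\xi)-\nabla f(x,\xi')\|\le2\widehat\sigma$.

META-STORM is analyzed under Assumptions 1–3 and 5. Our examples also satisfy the following stronger form of Assumption 3.

**3'. Smooth samples:** every $\nabla f(\cdot,\xi)$ is $\beta$-Lipschitz.

## 2 Algorithms and results

The per-coordinate STORM template draws i.i.d. samples $\xi_t$, sets $d_1=\nabla f(x_1,\xi_1)$, and updates each coordinate $i$ by

$$\begin{aligned}x_{t+1,i}&=x_{t,i}-\eta_{t,i}d_{t,i},\\ d_{t+1,i}&=\partial_if(x_{t+1},\xi_{t+1})+(1-a_{t+1,i})\big(d_{t,i}-\partial_if(x_t,\xi_{t+1})\big).\end{aligned}\tag{1}$$

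The output $x_{\rm out}$ is chosen uniformly from $x_1,\dots,x_T$. Given $a_0,b_0,\eta>0$ and $p+2q=1$, the META-STORM rules take the form

$$D_{t,i}=b_0^{1/p}+\sum_{k\le t}d_{k,i}^2,\qquad a_{t,i}=\Big(1+\sum_{k<t}y_{k,i}\Big)^{-2/3},\qquad \eta_{t,i}=\frac{\eta\,a_{t,i}^q}{D_{t,i}^p}.$$

We consider two choices of $y_{k,i}$.

> **Algorithm 1 (per-coordinate META-STORM).** $\;y_{k,i}=\big(\partial_if(x_k,\xi_k)-\partial_if(x_k,\xi_{k+1})\big)^2/a_0^2$.
>
> **Algorithm 2 (shared momentum).** $\;y_{k,i}=\|\nabla f(x_k,\xi_k)-\nabla f(x_k,\xi_{k+1})\|^2/a_0^2$.

Algorithm 1 is the heuristic META-STORM (H) of [1], with sums in place of moving averages. Define

$$\gamma_p:=\frac1{12p}-\frac13 .$$

Our first theorem covers the entire range $p\in[\frac{3-\sqrt7}2,\frac12]$ of [1].

**Theorem 2.1.** *Let $p\in[\frac16,\frac12]$, $a_0,b_0,\eta>0$ and $r<\gamma_p$. There are a problem on $\mathbb R^2$ satisfying Assumptions 1, 2, 3' and 5, and a point $x_1$, such that with probability at least $0.99$ Algorithm 1 has*

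$$F(x_t)\to+\infty\qquad\text{and}\qquad\frac1T\,\#\{t\le T:\|\nabla F(x_t)\|\le T^r\}\to0 .$$

*In particular, $\liminf_T\Pr[\|\nabla F(x_{\rm out})\|>T^r]\ge0.99$. If $r<0$, the problem also satisfies Assumption 4.*

**Theorem 2.2.** *Let $p\in(0,\frac12]$ and let Assumptions 1–3 and 5 hold. Put $\rho=(1+4\widehat\sigma^2T/a_0^2)^{1/3}$ for Algorithm 1 and $\rho=1$ for Algorithm 2. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\nabla F(x_{\rm out})\|\le\frac{C\rho^{1/(4p)}\log(eT)}{\delta^2}\Big(\frac1{T^{1/2}}+\frac{\sigma^{1/3}}{T^{1/3}}\Big).$$

*Here $C$ depends only on $d,p,a_0,b_0,\eta$ and on upper bounds for $\beta$, $\widehat\sigma$ and $F(x_1)-F^*$.*

Thus $\gamma_p$ is the exact exponent of Algorithm 1. The best choice is $p=\frac12$, the value selected empirically in [1] for the per-coordinate runs, and it gives only $T^{-1/6}$. The value $p=0.2$, selected there for the scalar method, gives growth like $T^{1/12}$. Algorithm 2 has the VR rate for every $p$.

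We next ask whether a different per-coordinate formula could avoid the loss. Fix $T$. Consider (1) with $x_1=0$, where $a_{t,i}\in(0,1]$ and $\eta_{t,i}\in(0,T]$ are deterministic measurable functions of the gradients computed with $\xi_1,\dots,\xi_t$. We call the method **decoupled** if, for each $i$:

- $\eta_{t,i}$ depends only on the $i$-th components of these gradients and of $d_1,\dots,d_t$;
- on every input, $\sum_{t<T}\log_+\frac{\eta_{t+1,i}}{\eta_{t,i}}\le1$ and $\sum_{t<T}\log_+\frac{a_{t+1,i}}{a_{t,i}}\le1$.

The rules may depend on $T$, and the momentum may use all coordinates. For large $T$, the class contains Algorithm 1, AdaGrad, and the per-coordinate forms of STORM, STORM+ and META-STORM-SG. It also contains the moving-average heuristics of [1] with decay factor at least $1-1/T$, the regime in which Adam matches AdaGrad [19]. Indeed, their parameters grow by at most a factor $(1-1/T)^{-2/3}$ per step.

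**Theorem 2.3.** *There are absolute constants $c,C,T_*>0$ with the following property. For $T\ge T_*$, $1\le K\le T^{1/20}$ and any decoupled method, there is a problem on $\mathbb R^2$ satisfying Assumptions 1–5 and 3', with $\beta,\widehat G,F(x_1)-F^*\le C$, on which one of the following holds:*

*(a) $\sigma=0$ and $\|\nabla F(x_t)\|=K/\sqrt T$ for all $t\le T$;*

*(b) $\Pr\big[\|\nabla F(x_{\rm out})\|\ge cK^{-1/2}T^{-1/4}\big]\ge c/K^2$.*

Taking $K$ to be a large constant shows that a noiseless rate $O(T^{-1/2})$ forces a noisy rate $\Omega(T^{-1/4})$. Likewise, a noiseless rate $T^{-1/2+o(1)}$ forces worst-case expected gradient norm at least $T^{-1/4-o(1)}$. AdaGrad attains both exponents without any VR [8, 9], so the bound is tight.

## 3 Overview of main ideas and analysis

This section is heuristic. The appendix contains the proofs. Our examples have a noiseless coordinate $u$ and a noisy coordinate $v$.

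### 3.1 Fixed step sizes

Suppose that $v$ uses momentum parameter $a$ and that the whole iterate moves a distance $\ell$ per step. The estimation error $\epsilon$ in coordinate $v$ can then be as large as

$$\epsilon^2\approx a+\ell^2/a .$$

The VR rate requires $a\approx T^{-2/3}$ and $\ell\lesssim T^{-2/3}$. Scalar META-STORM obtains this by slowing every coordinate once it observes noise.

We construct noise that changes between consecutive iterates, but whose $u$-component vanishes at each iterate. The coordinate $u$ then behaves as on a noiseless problem, where the rate $T^{-1/2}$ requires $\ell\approx T^{-1/2}$. The best $a$ now gives $\epsilon\approx T^{-1/4}$, which is Theorem 2.3. The META-STORM choice $a\approx T^{-2/3}$ gives $\epsilon\approx T^{-1/6}$.

### 3.2 Adaptive step sizes

For $p<\frac12$ the damage is amplified. Let $D_u$ and $D_v$ be the two accumulators. The coordinate $u$ has $T\ell^2\approx D_u^{1-2p}$ and lowers the objective by about $D_u^{1-p}$. Its motion gives

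$$D_v\approx T\epsilon^2\approx T^{2/3}D_u^{1-2p}.$$

Since $F$ is bounded below, $D_u$ can be large only if something raises the objective.

We place $v$ on a gentle upward slope interrupted by short, steep drops. An error of one sign pushes $v$ up the slope, while an error of the other sign cannot push it back across a drop. This ratchet raises the objective by about

$$a^qD_v^{1-p}\approx(D_v/T^{1/3})^{1-p}.$$

The climb pays for the descent of $u$ whenever $D_u\lesssim T^{1/3}D_u^{1-2p}$, that is, up to $D_u\approx T^{1/(6p)}$. At this point $\epsilon\approx T^{\gamma_p}$. The upper bound shows, by Hölder's inequality, that no problem can amplify the error further.

## 4 Conclusion

The guarantee of META-STORM does not extend to independent per-coordinate updates: it loses a factor with exponent exactly $1/(12p)$. No decoupled method combines noise adaptivity with VR, while one shared noise statistic in the step sizes suffices. Our results do not cover strongly non-monotone rules, such as short moving averages, and we have not optimized the dependence on the dimension.

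## A Appendix outline

Appendix B fixes notation and constructs the noise used in both lower bounds. Appendices C, D and E prove Theorems 2.1, 2.2 and 2.3, respectively. Symbols introduced in one of these three appendices are local to it.

## B Notations and basic analysis

Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Then $a_t,\eta_t,d_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable. Define

$$\epsilon_t=d_t-\nabla F(x_t),\qquad\zeta_t=\nabla f(x_t,\xi_t)-\nabla F(x_t),\qquad\zeta'_t=\nabla f(x_{t-1},\xi_t)-\nabla F(x_{t-1}),$$

and $Z_t=\zeta_t-\zeta_t'$. By (1), each coordinate satisfies $\epsilon_1=\zeta_1$ and

$$\epsilon_t=(1-a_t)\epsilon_{t-1}+Z_t+a_t\zeta'_t.\tag{2}$$

For nondecreasing positive $S_t$ and $0<p<1$, comparison with an integral gives

$$\sum_{t=1}^n\frac{S_t-S_{t-1}}{S_t}\le\log\frac{S_n}{S_0},\qquad\sum_{t=1}^n\frac{S_t-S_{t-1}}{S_t^p}\le\frac{S_n^{1-p}}{1-p}.\tag{3}$$

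The letters $c,C$ denote positive constants independent of $t$ and $T$, which may change between lines.

In the lower bounds, $x=(u,v)$ and $\xi=(\omega,\theta)$, where $\omega$ is a uniform sign and $\theta$ is independent and uniform on $[0,2\pi]$. Let $n\le\infty$ and $u_1<u_2<\dots<u_{n+1}$, with $u_t\to\infty$ if $n=\infty$. For even $t\le n$, choose

$$0<h_t\le\min\{u_t-u_{t-1},\,u_{t+1}-u_t\}.$$

With $\varphi(z)=\max\{1-z^2,0\}^2$, define

$$N(u,v,\xi)=\omega v+\sum_{t\le n\text{ even}}h_t^2\,\varphi\Big(\frac{u-u_t}{h_t}\Big)\sin\Big(\frac v{h_t}+\theta\Big).$$

**Lemma B.1.** *We have $\mathbb EN=0$ and $\partial_uN(u_t,v,\xi)=0$ for $t\le n$. For an absolute constant $C$, the gradient $\nabla N$ is $C$-Lipschitz and $\|\nabla N\|\le1+C\sup_t h_t$.*

*Suppose that (1) is run on $f=F+N$ and that the first coordinate of $x_t$ is surely $u_t$ for $t\le n$. Then, in the second coordinate, $\zeta_1=\omega_1$ and for $2\le t\le n$,*

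$$(\zeta_t,\zeta'_t)=\begin{cases}(\omega_t+h_tw_t,\ \omega_t)&t\text{ even},\\(\omega_t,\ \omega_t+h_{t-1}w_t)&t\text{ odd},\end{cases}\tag{4}$$

*where $(\omega_t,w_t)$ is independent of $\mathcal F_{t-1}$ and distributed as $(\omega,\cos\theta)$.*

*Proof.* The summands are supported on strips with disjoint interiors, and they vanish together with their gradients on the strip boundaries. Their first derivatives are $O(h_t)$, and their second derivatives are $O(1)$ almost everywhere. Since $\varphi'(0)=0$, the first claims follow.

Write $x_t=(u_t,v_t)$. Let $k$ be the even one of $t-1$ and $t$, and put $w_t=\cos(v_k/h_k+\theta_t)$. Differentiation gives (4). As $v_k$ is $\mathcal F_{t-1}$-measurable, the phase is conditionally uniform modulo $2\pi$ and independent of $\omega_t$. ∎

## C Lower bound for per-coordinate META-STORM

Choose $\chi\in(0,\frac1{6p})$ such that

$$\gamma:=\frac{(1-2p)\chi}2-\frac16>r .$$

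This is possible because $\gamma\to\gamma_p$ as $\chi\to\frac1{6p}$. If $r<0$, we also arrange that $\gamma<0$. Put

$$\kappa=\frac{1-p}3+p(1+2\gamma),\qquad\nu=1+\gamma-\kappa,\qquad\mu=\gamma/\nu .$$

At time $t$, the second coordinate will have error about $t^\gamma$, step size about $t^{-\kappa}$ and position about $t^\nu$. Since $\gamma\le\gamma_p$ and $\chi<1$,

$$-\tfrac16\le\gamma<\tfrac16,\qquad\tfrac13<\kappa\le\tfrac12,\qquad\tfrac13\le\nu<\tfrac56,\qquad|\mu|\le\tfrac12 .$$

Moreover,

$$\gamma+\nu=(1-p)\big(\tfrac23+2\gamma\big)=(1-p)\big(\tfrac13+(1-2p)\chi\big)>(1-p)\chi.\tag{5}$$

Fix $\tau\in(0,\frac1{100}]$ smaller than $\gamma-r$ and than $\gamma+\nu-(1-p)\chi$. If $\gamma<0$, require also $\tau<-\mu$. Let $\iota=\tau/100$.

### C.1 The construction

**The first coordinate.** Define

$$g_t=t^{(\chi-1)/2},\qquad h_t=\eta g_t\Big(b_0^{1/p}+\sum_{k\le t}g_k^2\Big)^{-p},\qquad u_1=0,\qquad u_{t+1}=u_t+h_t .$$

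The sequence $h_t$ decreases and $h_t\asymp t^{\gamma-1/3}$, so $u_t\to\infty$.

Let $U$ vanish on $(-\infty,-1]$, and let $U'$ interpolate linearly between $U'(-1)=0$ and the values $U'(u_t)=g_t$. Then $0\le U'\le1$. The derivative $U'$ is Lipschitz because $(g_t-g_{t+1})/h_t=O(t^{p\chi-1})$. Also,

$$U(u_t)\le1+\sum_{k<t}g_kh_k\le Ct^{(1-p)\chi}.\tag{6}$$

**The second coordinate.** Let $z_1=10$ and $z_{j+1}=z_j+z_j^{\mu+4\tau}$, so that $z_j\to\infty$ and $z_{j+1}/z_j\to1$. Define $V(0)=0$, $V'(v)=\max\{v,0\}$ for $v\le1$, and

$$V'(v)=\min\Big\{v^{\mu-\tau},\ \min_j\big(|v-z_j|-z_j^{\mu+\tau}\big)\Big\}\qquad(v\ge1).$$

The function $V'$ is $1$-Lipschitz. For large $j$, the $j$-th term is active only within $2z_j^{\mu+\tau}$ of $z_j$. These notches are disjoint, and $V'$ vanishes at $z_j\pm z_j^{\mu+\tau}$.

A notch removes area $O(z_j^{2\mu+2\tau})$ from under the graph of $v^{\mu-\tau}$. The area under that graph between $z_j$ and $z_{j+1}$ is of the larger order $z_j^{2\mu+3\tau}$. Hence

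$$V(v)\sim v^\lambda/\lambda\quad(v\to\infty),\qquad\lambda:=1+\mu-\tau\in(0,\tfrac32),\tag{7}$$

and $V$ is bounded below.

Let $J_T=[T^{\nu-5\iota},T^{\nu+5\iota}]$. For $v\in J_T$ and $|s|\le1$, the power $v^s$ lies between $T^{\nu s-5\iota}$ and $T^{\nu s+5\iota}$. Since $33\iota\le\nu\tau\le84\iota$, the following hold for large $T$.

- **(R1)** $V'\le T^{\gamma-2\iota}$ on $J_T$.
- **(R2)** If $z_j\in J_T$, then $V'(z_j)\le-T^{\gamma+\iota}$ and $T^\gamma\le z_{j+1}-z_j\le T^{\gamma+4\tau}$.
- **(R3)** If $v\in J_T$ and $|V'(v)|<T^{\gamma-\tau}$, then $v$ is within $T^{\gamma-\tau}$ of a zero $z_j\pm z_j^{\mu+\tau}$.

We first run Algorithm 1 on $F_0+N$ from a point $(0,v_1)$, where

$$F_0(u,v)=V(v)-U(u).$$

This objective is not bounded below, which we correct in Section C.4. By induction and Lemma B.1, the first coordinate has $a_{t,1}=1$, $d_{t,1}=-g_t$ and $x_{t,1}=u_t$.

From now on, $a_t,\eta_t,d_t,D_t,\epsilon_t$ refer to the second coordinate. By (2) and (4), the law of $(a_t,\epsilon_t)_{t\ge1}$ does not depend on $v_1$. Since the noise is bounded, $a_t\ge ct^{-2/3}$ surely.

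### C.2 Analysis of the error

For $T$ a power of two, split $\{T,\dots,2T-1\}$ into consecutive *windows*. Their common length is the largest power of two not exceeding $T^{0.6}$, so there are at most $2T^{0.4}$ of them. A window is *positive* if $\epsilon_t\ge T^{\gamma-\iota}$ throughout it, and *negative* if $\epsilon_t\le-T^{\gamma-\iota}$ throughout it.

**Lemma C.1.** *There is a deterministic constant $C_1$ such that, almost surely, all sufficiently large powers of two $T$ satisfy*

$$\sum_{t\le2T}a_t^{2q}\le C_1T^{1-4q/3},\qquad\sum_{t\le2T}\epsilon_t^2\le T^{1+2\gamma+\iota},\qquad\max_{T\le t\le2T}|\epsilon_t|\le T^{\gamma+\iota}.\tag{8}$$

*Almost surely, the fractions of positive and of negative windows each tend to $\frac12$.*

*Proof.* Implied constants in almost sure $O(\cdot)$ statements may be random. By (4),

$$a_0^2y_k=2-2\omega_k\omega_{k+1}+O(k^{\gamma-1/3}).$$

The products $\omega_k\omega_{k+1}$ are independent signs, and $\gamma-\frac13\ge-\frac12$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,

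$$a_t=\bar a_t\big(1+O(t^{\gamma-1/3}\log t)\big),\qquad\bar a_t:=(1+2t/a_0^2)^{-2/3}.\tag{9}$$

This proves the first bound in (8).

Let $\bar\epsilon_t$ solve (2) with $\bar a_t$ in place of $a_t$. Then

$$\bar\epsilon_t=\sum_{k\le t}\Pi_{k,t}I_k,\qquad\Pi_{k,t}=\prod_{k<j\le t}(1-\bar a_j),$$

where $I_1=\omega_1$ and $I_k=Z_k+\bar a_k\zeta'_k$. The $I_k$ are independent and symmetric, with $|I_k|\le Ck^{\gamma-1/3}$ and $\mathbb EI_k^2\ge ck^{2\gamma-2/3}$. The weights satisfy $\Pi_{k,t}\le\exp(-c(t-k)t^{-2/3})$. For large $t$, they also satisfy $\Pi_{k,t}\ge c$ when $t-k\le t^{2/3}$.

Let $\tilde\epsilon_t$ be the part of this sum with $k>t-t^{0.7}$. Then $|\bar\epsilon_t-\tilde\epsilon_t|\le Ct\exp(-ct^{1/30})$. Both the variance of $\tilde\epsilon_t$ and the sum of the squared bounds on its summands are of order $t^{2\gamma}$. Hoeffding and Borel–Cantelli yield, almost surely,

$$\bar\epsilon_t=O(t^\gamma\log t),\qquad\max_{j\le t^{0.6}}\Big|\sum_{t<k\le t+j}I_k\Big|=O(t^{\gamma-1/30}\log t).$$

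Since $\bar\epsilon_k-\bar\epsilon_{k-1}=I_k-\bar a_k\bar\epsilon_{k-1}$, the second bound also holds for $\max_{j\le t^{0.6}}|\bar\epsilon_{t+j}-\bar\epsilon_t|$.

The difference $r_t=\epsilon_t-\bar\epsilon_t$ satisfies $r_1=0$ and, by (9),

$$r_t=(1-a_t)r_{t-1}+(a_t-\bar a_t)(\zeta'_t-\bar\epsilon_{t-1})=(1-a_t)r_{t-1}+a_t\,O(t^{\gamma-1/6}\log^2t).$$

When this recursion is unrolled, the weights $a_k\prod_{k<j\le t}(1-a_j)$ sum to at most one. Those with $k\le t/2$ sum to at most $\exp(-ct^{1/3})$. So $r_t=O(t^{\gamma-1/6}\log^2t)$. This proves the rest of (8), and it shows that almost surely

$$\max_{0\le j\le t^{0.6}}|\epsilon_{t+j}-\tilde\epsilon_t|=o(t^{\gamma-\iota}).\tag{10}$$

The summands of $\tilde\epsilon_t$ are uniformly $o(t^\gamma)$. By Lindeberg's central limit theorem, each of the events $\{\pm\tilde\epsilon_t\ge2T^{\gamma-\iota}\}$ has probability $\frac12+o(1)$, uniformly in $t\in[T,2T)$. Events at times more than $(2T)^{0.7}$ apart are independent. Hence, for either sign, the fraction of window starts at which the event occurs has variance $O(T^{-0.3})$.

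These variances are summable over powers of two. By Chebyshev and Borel–Cantelli, both fractions tend to $\frac12$ almost surely. Now (10) finishes the proof. ∎

Choose a large power of two $T_0$ so that the following event $\mathcal G$ has probability at least $0.99$. For every power of two $T\ge T_0$, (8) holds and at least a third of the windows are negative; in addition, both fractions tend to $\frac12$. We take $T_0$ large enough for the deterministic inequalities below, whose constants do not depend on $T_0$. Finally, we set

$$v_1=T_0^{\nu+2\iota}.$$

### C.3 Analysis of the trajectory

Throughout this subsection we work on $\mathcal G$, and $T\ge T_0$ is a power of two.

**Lemma C.2.** *For $t\le2T$ we have $v_t\le T^{\nu+3\iota}$ and $\eta_t\ge T^{-\kappa-\iota}$. Moreover, $\sum_{t\le2T}|v_{t+1}-v_t|\le T^{\nu+\iota}$.*

*Proof.* Suppose that $v_1,\dots,v_n\le T^{\nu+3\iota}$ for some $n\le2T$. This holds for $n=1$. Since $(\nu+3\iota)\lambda<\gamma+\nu$, (7) gives $V(v_t)-\inf V\le T^{\gamma+\nu}$ for $t\le n$.

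Smoothness and $V'(v_t)=d_t-\epsilon_t$ give

$$d_t^2\le\frac{2(V(v_t)-V(v_{t+1}))}{\eta_t}+\epsilon_t^2+\eta_td_t^2 .$$

Since $1/\eta_t$ is nondecreasing, summation by parts bounds the sum of the first terms by

$$2T^{\gamma+\nu}/\eta_n\le CT^{\gamma+\nu+(1-p)/3}D_n^p .$$

Using (3), (5) and (8), we obtain

$$D_n\le C\big(T^{(1-p)(1+2\gamma)}D_n^p+T^{1+2\gamma+\iota}+D_n^{1-p}\big).$$

Therefore $D_n\le CT^{1+2\gamma+\iota}$, and $\eta_n\ge cT^{-\kappa-p\iota}\ge T^{-\kappa-\iota}$. By Cauchy–Schwarz, (3) and (8),

$$\begin{aligned}\sum_{t\le n}\eta_t|d_t|&\le\eta D_n^{1/2-p}\Big(\sum_{t\le n}a_t^{2q}\Big)^{1/2}\Big(\sum_{t\le n}\frac{d_t^2}{D_t}\Big)^{1/2}\\&\le CT^{\nu+\iota/2}\sqrt{\log T}\le T^{\nu+\iota}.\end{aligned}$$

So $v_{n+1}\le v_1+T^{\nu+\iota}\le T^{\nu+3\iota}$, which completes the induction. ∎

By (8) and the monotonicity of $a_t$, we have $\eta_t\le1$ for $t\ge T_0$. With the realized values of $\eta_t$ and $\epsilon_t$ held fixed, the map

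$$M_t(v)=v-\eta_t\big(V'(v)+\epsilon_t\big)$$

is therefore nondecreasing, and $v_{t+1}=M_t(v_t)$.

**Lemma C.3.** *We have $v_t\ge T^{\nu-4\iota}$ for $T\le t\le2T$, and $v_t\ge T_0^\nu$ for $t\le T_0$.*

*Proof.* The second claim follows from the choice of $v_1$ and the path length bound in Lemma C.2. For the first, we assume inductively that $v_T\ge T^{\nu-3\iota}$, which holds for $T=T_0$.

By (R2) and (8), $M_t(z_j)\ge z_j$ whenever $z_j\in J_T$ and $T\le t\le2T$. During these times, the iterate therefore cannot cross such a point $z_j$ downward. Applying this to the largest $z_j\le v_s$ gives

$$v_t\ge v_s-T^{\gamma+4\tau}\qquad\text{if }T\le s\le t\le2T\text{ and }v_s\ge T^{\nu-4\iota}.\tag{11}$$

Since $\nu\ge\gamma+\frac12$, taking $s=T$ proves the first claim for this $T$.

In a negative window, (R1) and Lemma C.2 show that each step increases $v_t$ by at least $\frac12T^{\gamma-\kappa-2\iota}$. There are at least $T/3$ such steps. By (11), each other window loses at most $T^{\gamma+4\tau}$. Hence

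$$v_{2T}\ge\tfrac16T^{\nu-2\iota}-2T^{0.4+\gamma+4\tau}\ge(2T)^{\nu-3\iota},$$

which completes the induction. ∎

**Lemma C.4.** *The number of $t\in[T,2T)$ with $|V'(v_t)|<T^{\gamma-\tau}$ is $o(T)$.*

*Proof.* Windows that are neither positive nor negative contain $o(T)$ steps in total. By (R3), it remains to count visits, during the other windows, to the closed intervals of radius $T^{\gamma-\tau}$ about the zeros $z_j\pm z_j^{\mu+\tau}$.

Fix one such window and one such interval $I$. On $I$ we have $|V'|\le T^{\gamma-\tau}$. So every $M_t$ in the window moves every point of $I$ in the same direction, by at least $\frac12T^{\gamma-\kappa-2\iota}$. As $M_t$ is monotone, the iterate cannot return to $I$ after leaving it. Thus it visits $I$ at most $1+4T^{\kappa-\tau+2\iota}$ times in this window.

By (R2), a window with path length $\ell$ meets $O(1+\ell T^{-\gamma})$ of the intervals. By Lemma C.2, the sum of these numbers over all windows is

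$$O(T^{0.4}+T^{\nu+\iota-\gamma})=O(T^{1-\kappa+\iota}).$$

The total number of visits is therefore $O(T^{1-\tau+3\iota})=o(T)$. ∎

### C.4 The final proof

*Proof of Theorem 2.1.* Let $W(v)=\frac14(1+\max\{v,0\}^2)^{\lambda/2}$. Then $W\ge\frac14$, the derivative $W'$ is Lipschitz, and $W'^2\le CW$. By (7), $V-2W$ is bounded below.

Fix a nondecreasing $C^2$ function $\phi$ with $\phi(s)=s$ for $s\le1$ and $\phi(s)=\frac32$ for $s\ge2$. Our problem is

$$F(u,v)=V(v)-W(v)\,\phi\Big(\frac{U(u)}{W(v)}\Big),\qquad f=F+N .$$

The function $F$ is bounded below. With $s=U/W$, the gradient of the subtracted term is $\phi'\nabla U+(\phi-s\phi')\nabla W$. Its Hessian is, almost everywhere,

$$\phi'\nabla^2U+(\phi-s\phi')\nabla^2W+\frac{\phi''}W(\nabla U-s\nabla W)(\nabla U-s\nabla W)^\top .$$

This is bounded, because $\phi''$ is supported in $[1,2]$ and $W'^2\le CW$. Together with Lemma B.1, this verifies Assumptions 1, 2, 3' and 5. If $\gamma<0$, then $\mu+\tau<0$, so $V'$ and $W'$ are bounded and Assumption 4 holds.

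Consider the run on $F_0+N$ on the event $\mathcal G$. Let $t\in[T,2T]$ for a power of two $T\ge T_0$, or let $t\le T=T_0$. By Lemma C.3, (6) and the choice of $\tau$,

$$W(v_t)\ge\tfrac14T^{(\nu-4\iota)\lambda}\ge T^{\gamma+\nu-\tau}>U(u_t).$$

So $F=F_0$ near every iterate, and the runs on $F+N$ and $F_0+N$ coincide on $\mathcal G$. In particular, $F(x_t)\ge V(v_t)-W(v_t)\to\infty$.

Finally, let $T$ be any large horizon. Since $\gamma-\tau>r$, every power of two $S\in[T/\log T,T]$ satisfies $S^{\gamma-\tau}>T^r$. Apply Lemma C.4 to these $S$, and discard the $O(T/\log T)$ earlier steps. On $\mathcal G$, only $o(T)$ of the first $T$ iterates then have gradient norm at most $T^r$. ∎

## D Upper bounds for Algorithms 1 and 2

Let $A_{t,i}=a_{t,i}^{-1/2}$, $Y=4\widehat\sigma^2/a_0^2$ and $L=\log(eT)$. In both algorithms,

$$A_{t+1,i}^3=A_{t,i}^3+y_{t,i},\qquad0\le y_{t,i}\le Y,\qquad A_{t,i}\le\rho A_{t,j}\quad(t\le T).$$

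With sums over $t\le T$ and $i\le d$, define

$$\mathbf P=\sum\eta_{t,i}d_{t,i}^2,\qquad\mathbf Q=\sum\frac{\epsilon_{t,i}^2}{A_{t,i}},\qquad\mathbf R=\sum A_{t,i}\eta_{t,i}^2d_{t,i}^2 .$$

We first record a crude bound. We have $|\epsilon_{t,i}|\le4\widehat\sigma t$ and $|\eta_{t,i}d_{t,i}|\le\eta M^{1-2p}$, where $M=1+\max_{t\le T,i}|d_{t,i}|$. Since $F$ is $\beta$-smooth and $\|\nabla F(x_1)\|^2\le2\beta(F(x_1)-F^*)$, it follows that $M\le CTM^{1-2p}$. Thus $M\le CT^{1/(2p)}$ surely. All expectations below are therefore finite, and (3) gives

$$\sum d_{t,i}^2/D_{t,i}\le CL.\tag{12}$$

### D.1 Analysis of the error

**Lemma D.1.** $\mathbb E\mathbf Q\le C(L+\rho\,\mathbb E\mathbf R)$.

*Proof.* Fix a coordinate and omit its index. With $c_0=\frac12(1+Y)^{-2/3}$, the recursion for $A_t^3$ gives

$$a_{t+1}\ge2c_0a_t,\qquad0\le a_t-a_{t+1}\le Ya_t^{5/2},\qquad A_t-A_{t-1}\le Ya_t .$$

Square (2) at time $t+1$. Following [1], we compare the cross term with

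$$m_{t+1}=2(1-a_t)\epsilon_t(Z_{t+1}+a_t\zeta'_{t+1}),$$

which has mean zero given $\mathcal F_t$. The two differ by at most

$$2|\epsilon_t|(a_t-a_{t+1})\big(|Z_{t+1}|+|\zeta'_{t+1}|\big)\le c_0a_t\epsilon_t^2+Ca_t^4\big(Z_{t+1}^2+(\zeta'_{t+1})^2\big).$$

Hence

$$\epsilon_{t+1}^2\le(1-c_0a_t)\epsilon_t^2+m_{t+1}+C\big(Z_{t+1}^2+a_t^2(\zeta'_{t+1})^2\big).$$

Multiply by the $\mathcal F_t$-measurable weight $B_t=A_t+2Y/c_0$, and set $B_0=B_1$. We have $B_t-B_{t-1}\le\frac{c_0}2a_tB_t$ and $A_t\le B_t\le CA_t$. Telescoping and taking expectations gives

$$\mathbb E\sum_{t\le T}\frac{\epsilon_t^2}{A_t}\le C+C\,\mathbb E\sum_{t\le T}\Big(A_tZ_{t+1}^2+\frac{(\zeta'_{t+1})^2}{A_t^3}\Big).$$

Since $\zeta'_{t+1}$ is conditionally centered, $\mathbb E[(\zeta'_{t+1})^2\mid\mathcal F_t]\le a_0^2\,\mathbb E[y_t\mid\mathcal F_t]$. By (3),

$$\sum_{t\le T}y_t/A_t^3\le(1+Y)\log(1+YT)\le CL .$$

Finally, we sum over the coordinates. Assumption 3 gives

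$$\sum_iA_{t,i}\,\mathbb E[Z_{t+1,i}^2\mid\mathcal F_t]\le\beta^2\max_iA_{t,i}\sum_j\eta_{t,j}^2d_{t,j}^2\le\beta^2\rho\sum_jA_{t,j}\eta_{t,j}^2d_{t,j}^2,$$

and the lemma follows. ∎

### D.2 Combining the bounds

*Proof of Theorem 2.2.* Smoothness, Cauchy–Schwarz and $A_{t,i}\ge1$ give

$$\mathbf P\le F(x_1)-F^*+\sqrt{\mathbf Q\mathbf R}+\tfrac\beta2\mathbf R .$$

Using $\sqrt{\mathbf Q\mathbf R}\le\mathbf Q/\sqrt\rho+\sqrt\rho\,\mathbf R$ and Lemma D.1, we get

$$\mathbb E\mathbf P\le C(L+\sqrt\rho\,\mathbb E\mathbf R).\tag{13}$$

Let $\alpha=\frac{1-2p}{1-p}\in[0,1)$. Since $\eta_{t,i}=\eta A_{t,i}^{-(1-p)}D_{t,i}^{-p}$, each nonzero term of $\mathbf R$ factors as

$$A_{t,i}\eta_{t,i}^2d_{t,i}^2=\eta^{2-\alpha}\big(\eta_{t,i}d_{t,i}^2\big)^\alpha\big(d_{t,i}^2/D_{t,i}\big)^{1-\alpha}.$$

Hölder's inequality, (12) and Jensen's inequality yield $\mathbb E\mathbf R\le C(\mathbb E\mathbf P)^\alpha L^{1-\alpha}$. Substituting this into (13) and then using Lemma D.1 gives

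$$\mathbb E\mathbf P\le CL\rho^{\frac{1-p}{2p}},\qquad\mathbb E\mathbf R\le CL\rho^{\frac{1-2p}{2p}},\qquad\mathbb E\mathbf Q\le CL\rho^{\frac1{2p}}.$$

Let $\bar A^3=1+\sum_{t<T}\|\zeta_t-\zeta'_{t+1}\|^2/a_0^2$. Then $A_{t,i}\le\bar A$ for $t\le T$, and $\mathbb E\bar A^3\le1+2\sigma^2T/a_0^2$. We have $\sum_t\|\epsilon_t\|^2\le\bar A\mathbf Q$ and, for each $i$,

$$\mathbf P\ge\eta\bar A^{-(1-p)}\big(D_{T,i}^{1-p}-b_0^{1/p-1}\big).$$

Consequently,

$$\mathbf H_T:=\sum_{t\le T}\|\nabla F(x_t)\|^2\le2\sum_{t\le T}\big(\|\epsilon_t\|^2+\|d_t\|^2\big)\le C\bar A\Big(\mathbf Q+(1+\mathbf P)^{\frac1{1-p}}\Big).$$

Apply Markov's inequality, each time with failure probability $\delta/4$, to $\bar A^3$, to $\mathbf Q$, to $1+\mathbf P$, and to $\|\nabla F(x_{\rm out})\|^2$ given the trajectory. Since $\frac1{1-p}\le2$, with probability at least $1-\delta$,

$$\|\nabla F(x_{\rm out})\|^2\le\frac{4\mathbf H_T}{\delta T}\le C\delta^{-10/3}L^2\rho^{\frac1{2p}}\,\frac{(1+\sigma^2T)^{1/3}}T .$$

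Taking square roots proves the theorem. ∎

## E Lower bound for all decoupled methods

All constants in this appendix are absolute.

### E.1 The noiseless coordinate

Put $g=K/\sqrt T$ and $n=\lfloor T/K^2\rfloor$. Suppose that every partial derivative reported for the first coordinate equals $-g$. Then $d_{t,1}=-g$, whatever the momentum is. So the step sizes $\eta_{t,1}$ form a deterministic sequence, as do the points

$$u_1=0,\qquad u_{t+1}=u_t+g\eta_{t,1}.$$

For $k\le T$, define $U_k(0)=0$ and

$$U_k'(u)=\max_{t\le k}\,\max\{g-|u-u_t|,0\}.$$

This derivative is $1$-Lipschitz and equals $g$ at $u_1,\dots,u_k$. Moreover,

$$\int_{\mathbb R}U_k'\le g^2+g^2\sum_{t<k}\min\{1,\eta_{t,1}\}.$$

If $\eta_{n,1}\le K^{-2}$, then $\eta_{t,1}\le eK^{-2}$ for all $t\ge n$, and so $\int U_T'\le1+e$. The noiseless problem $F=-U_T(u)$ then satisfies (a).

We may therefore assume that $\eta_{n,1}>K^{-2}$. Then $\eta_{t,1}\ge1/(eK^2)$ for $t\le n$. Set

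$$m=\lceil eK\sqrt T\rceil,\qquad h=1/m,\qquad\tau=\sqrt h .$$

We have $u_{t+1}-u_t\ge h$ for $t\le n$, and $\int U_n'\le1$.

### E.2 The noisy coordinate

Divide the first $2mJ$ steps into $J=\lfloor n/(2m)\rfloor$ windows of length $2m$. Draw independent uniform signs $s_1,\dots,s_J$, independently of the samples. Put $\bar v_1=0$, and let $\bar v_{t+1}=\bar v_t+s_j\tau^3$ for $t$ in window $j$. After the last window, $\bar v_t$ stays constant.

Define a function $\bar v(u)$ by

$$\bar v(u_t+zh)=\bar v_t+(3z^2-2z^3)(\bar v_{t+1}-\bar v_t)\qquad(0\le z\le1,\ t\le n),$$

and extend it continuously by constants elsewhere. Then $\bar v'(u_t)=0$ and $|\bar v'|\le2\tau$, and $|\bar v''|\le6/\tau$ almost everywhere.

Let $V(0)=0$, and let $V'(z)$ be $z$ clipped to $[-\tau,\tau]$. Taking $h_t=h$ in the definition of $N$, set

$$F(u,v)=V\big(v-\bar v(u)\big)-U_n(u),\qquad f=F+N .$$

For every choice of signs, the first and second derivatives of $f$ are bounded by absolute constants, and $F(0)-F^*\le1$. Also, $\partial_uf(u_t,v,\xi)=-g$ for $t\le n$. So the first coordinate follows $u_t$, and Lemma B.1 applies.

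We now omit the index of the second coordinate and write

$$G_t=\partial_vF(x_t)=V'(v_t-\bar v_t),\qquad v_{t+1}=v_t-\eta_t(G_t+\epsilon_t).$$

**The error is bounded.** Unrolling (2) writes $\epsilon_t$ as a convex combination of $\zeta_1,\zeta'_2,\dots,\zeta'_t$, plus the sum $\sum_{2\le k\le t}Z_k\prod_{k<i\le t}(1-a_i)$. The products lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts gives

$$|\epsilon_t|\le2+2\max_{k\le n}|Z_2+\dots+Z_k| .$$

By (4), the $Z_k$ are independent and centered, with total variance at most $nh^2\le1$. By Kolmogorov's inequality, the event $\mathcal B=\{\max_{t\le n}|\epsilon_t|\le22\}$ has probability at least $0.99$.

**The parameters change slowly in most windows.** Each of the sequences $\log(a_t+h)$ and $\log(\eta_t+h)$ has total increase at most $1$ and range $O(\log T)$. Their total variations therefore sum to at most $C_2\log T$.

Call a window *steady* if the two variations inside it sum to at most $\upsilon:=100C_2\log T/J$. On every run, at least $99\%$ of the windows are steady. Since $J\ge c\sqrt T/K^3$ and $K\le T^{1/20}$,

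$$\upsilon/\tau\le CK^{7/2}T^{-1/4}\log T\to0.\tag{14}$$

Fix a window $j$ with first time $t$, and fix $k_0\in\{t,\dots,t+m-1\}$. Define

$$S_{j,k_0}=|G_{k_0}|+|G_{k_0+m}|+\frac1m\sum_{k\in\text{window }j}|G_k| .$$

**Lemma E.1.** *There is an absolute constant $c_1>0$ such that, for large $T$,*

$$\Pr\big[\mathcal B,\ \text{window }j\text{ is steady},\ S_{j,k_0}\le c_1\tau\big]\le\tfrac{13}{16}.$$

*Proof.* We take $c_1<\frac18$ and reduce it further below. Freeze the momentum at $a=a_t$, and define

$$\hat\epsilon_t=\epsilon_t,\qquad\hat\epsilon_k=(1-a)\hat\epsilon_{k-1}+Z_k+a\zeta'_k\quad(k>t).$$

Put

$$\Lambda=m\eta_t,\qquad X=\frac1{m\tau}\sum_{k=k_0}^{k_0+m-1}\hat\epsilon_k .$$

Suppose that the event in the lemma occurs. Throughout the window,

$$|a_k-a|\le2\upsilon(a+h),\qquad|\eta_k-\eta_t|\le2\upsilon(\eta_t+h).$$

The difference $r_k=\epsilon_k-\hat\epsilon_k$ obeys $r_k=(1-a)r_{k-1}+(a_k-a)(\zeta'_k-\epsilon_{k-1})$. Therefore

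$$|r_k|\le48\upsilon(a+h)\min\{1/a,2m\}\le144\upsilon .$$

At times $k_0$ and $k_0+m$ the clipping is inactive. Since $m\tau^3=\tau$,

$$G_{k_0}-G_{k_0+m}=\sum_{k=k_0}^{k_0+m-1}\eta_k(G_k+\epsilon_k)+s_j\tau .$$

The left side has absolute value at most $c_1\tau$, and $\sum\eta_k|G_k|\le2c_1\tau(1+\Lambda)$. Also,

$$\Big|\sum\eta_k\epsilon_k-\tau\Lambda X\Big|\le188\upsilon(1+\Lambda).$$

By (14), for large $T$ the event implies

$$|\Lambda X+s_j|\le4c_1(1+\Lambda).\tag{15}$$

It remains to bound the probability of (15). Condition on $\xi_1,\dots,\xi_t$ and $s_1,\dots,s_{j-1}$, which determine $a$, $\Lambda$ and $\epsilon_t$. Then $X$ is a constant plus a fixed linear combination $X'$ of the variables $\omega_k,w_k$ with $k>t$. By Lemma B.1, their conditional law is the same for every choice of signs. Hence $X$ is conditionally independent of $s_j$.

*Case $\Lambda\le1$.* The right side of (15) is less than one. So at most one value of $s_j$ satisfies (15), and its probability is at most $\frac12$.

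*Case $\Lambda>1$.* Given $s_j$, inequality (15) confines $X'$ to an interval of length at most $16c_1$. By (4), the innovation $Z_k+a\zeta'_k$ has variance at least

$$a^2+(1-a)^2h^2/2\ge c(a+h)^2 .$$

For $k_0<k\le k_0+m/2$, its coefficient in $m\tau X$ is a geometric sum with ratio $1-a$ and at least $m/2$ terms. This coefficient is at least $c/(a+h)$. Since $m\tau^2=1$, we conclude that $\mathbb E(X')^2\ge c_2$ for an absolute constant $c_2>0$.

The variable $X'$ is symmetric. It satisfies $\mathbb E(X')^4\le3(\mathbb E(X')^2)^2$, because its independent summands do. The Paley–Zygmund inequality gives $\Pr[|X'|>\sqrt{c_2}/2]\ge\frac3{16}$.

Choose $c_1\le\sqrt{c_2}/32$. An interval of length $16c_1$ that contains zero then has probability at most $\frac{13}{16}$. By symmetry, an interval that misses zero has probability at most $\frac12$. ∎

### E.3 The final proof

*Proof of Theorem 2.3.* By Lemma E.1, the average over $j$ and $k_0$ of $\Pr[S_{j,k_0}>c_1\tau]$ is at least $\frac3{16}-0.02>\frac16$. Since $\sum_{j,k_0}S_{j,k_0}\le2\sum_{k\le n}|G_k|$,

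$$\mathbb E\sum_{k\le n}|G_k|\ge\frac{c_1\tau mJ}{12}\ge c_3\tau n .$$

Fix a choice of signs for which the expectation over the samples is at least $c_3\tau n$. Because $|G_k|\le\tau$, the expected number of $k\le n$ with $|G_k|\ge c_3\tau/2$ is at least $c_3n/2$. Thus

$$\Pr\big[\|\nabla F(x_{\rm out})\|\ge c_3\tau/2\big]\ge\frac{c_3n}{2T}.$$

Since $\tau\asymp K^{-1/2}T^{-1/4}$ and $n\asymp T/K^2$, alternative (b) holds. ∎
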